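\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assume}{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}
\def\R{\mathbb R}\def\E{\mathbb E}\def\1{\mathbf 1}\def\e{\varepsilon}
\def\cA{\mathcal A}\def\cY{\mathcal Y}\def\cT{\mathcal T}\def\pa{\partial}

\title{Prediction against a general adversary:\\ an invariance principle for the minimax regret}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider prediction games with an arbitrary Lipschitz notion of regret, in which the first two moments of the bounded one-round outcome are semialgebraic functions of the players' actions. We prove that the value of the $M$-round game agrees, up to $o(\sqrt M)$, with the viscosity solution of one equation with a Lipschitz Hamiltonian. This solution also yields asymptotically optimal strategies for both players. As a consequence, the minimax internal and swap regrets, divided by $\sqrt M$, converge for any number of experts, and we characterize the limits. We also show that the equation obtained by passing formally to the limit can predict the wrong order of growth.
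\end{abstract}

\section{Introduction}

The minimax regret of an online prediction problem is the value of a zero-sum game, and over $M$ rounds it is typically of order $\sqrt M$. Its leading coefficient can sometimes be found by showing that the rescaled value converges to the solution of a partial differential equation. This was done for prediction with expert advice by Drenska and Kohn \cite{DK}, and it has led to exact solutions for four and five experts \cite{BEZ4,CD5}. The convergence proof follows Barles and Souganidis \cite{BS} and needs a comparison principle for the limiting equation.

That requirement fails after small changes to the game. Bayraktar, Ekren and Zhang \cite{BEZ} considered an adversary who corrupts one expert per round. Their limiting Hamiltonian is discontinuous in the gradient, and for the usual regret they obtain only upper and lower bounds. They also ask how the long-time behavior depends on the notion of regret. Discontinuous Hamiltonians appear for internal and swap regret as well. In their work on general regret notions, Dann et al.\ \cite{Dann} define the rate of a problem as the limit of the minimax regret divided by $\sqrt M$, which presupposes that this limit exists.

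Our first contribution is a PDE description of all these games at once (Theorem \ref{thm:main}). We expand the dynamic programming equation to second order and keep the first-order term, which is usually turned into a constraint on the strategies. The resulting equation is well posed, and its solution is within $o(\sqrt M)$ of the value. We need no convexity, no nondegeneracy and no uniqueness of optimal actions. In particular, the theorem covers every finite game with vector payoffs.

The second contribution concerns strategies. It is shown in \cite{BEZ} that following the gradient of the limiting solution can be suboptimal. We prove that a regularization of the solution of our equation, followed by a look-ahead whose depth does not depend on $M$, gives strategies that are optimal up to an arbitrarily small multiple of $\sqrt M$ (Proposition \ref{prop:potential}).

Third, we obtain exact growth rates (Theorem \ref{thm:limit}). If the adversary can reverse the sign of any outcome, the rescaled value converges to the smallest supersolution of the discontinuous limiting equation. This covers internal and swap regret, whether the forecaster's choice is sampled or averaged. Against a limited adversary it converges to the largest subsolution. Finally, we exhibit a game with regret of order $\sqrt M$ whose limiting equation predicts $o(\sqrt M)$. Hence the first-order term cannot be discarded in general.

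The closest earlier results are of three kinds. First-order approximations \cite{CL,Vieille} hold in great generality, but their error is of order $\sqrt M$, the size of the regret itself. Second-order limits are known for games with special structure \cite{MZ,DM,KS,DK,CD}, for sublinear expectations \cite{Peng}, and for certain growth models \cite{CS}; see \cite{San} for an account of repeated games. Comparison principles for equations that are discontinuous in the gradient were proved in \cite{OS,GSS,Ishii,MS}, under compatibility conditions between the Hamiltonian and its discontinuity set. We borrow from these last papers the idea of a doubling function that is flat in the singular directions. Our new ingredient is Lemma \ref{lem:convex}, which produces such a function for every semialgebraic game, at the scale of a single round.

Section \ref{s:pf} describes the games and Section \ref{s:pde} the equations. The main results are stated and proved in Section \ref{s:main}, and Section \ref{s:special} solves one case explicitly. Two lemmas are proved in the Appendix.

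\subsection{Notations}
We write $d=N+1$, $X=(x,t)\in\R^d$ for a space-time point, and $P=(p,\tau)\in\R^d$ for a space-time gradient. The vector of ones is $\1$. For differentiable $\Theta$, we set
\[
D_\Theta(Q',Q)=\Theta(Q')-\Theta(Q)-\nabla\Theta(Q)\cdot(Q'-Q).
\]
A subgradient (supergradient) of a function is the gradient of a smooth function touching it from below (above). A set is semialgebraic if it is a finite Boolean combination of polynomial inequalities, and a map is semialgebraic if its graph is. The standard facts about such sets that we use can be found in \cite{vdD}.

\section{Problem Formulation}\label{s:pf}

In each round the forecaster selects $y\in\cY$, and the adversary, knowing $y$, selects $\alpha\in\cA$. The state $x\in\R^N$ then receives a random increment $Z$ whose law depends on $(y,\alpha)$. The action $y$ may be a probability vector that is sampled inside $Z$, so simultaneous play with mixed strategies is included. The regret is a function $\Phi$ of the final state. With $n$ rounds remaining, the value is given by
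\begin{equation}\label{eq:dpp}
V(x,0)=\Phi(x),\qquad V(x,n+1)=\inf_{y\in\cY}\sup_{\alpha\in\cA}\E^{y,\alpha}[V(x+Z,n)].
\end{equation}

\begin{assume}\label{as}
(i) The sets $\cY$ and $\cA$ are nonempty and semialgebraic, $Z$ is uniformly bounded, and $\E^{y,\alpha}[Z]$ and $\E^{y,\alpha}[ZZ^\top]$ are semialgebraic functions of $(y,\alpha)$.

(ii) $\Phi$ is Lipschitz continuous.
\end{assume}

This assumption is in force throughout. Note that $\Phi$ need not be semialgebraic. Outside the examples, we rescale so that $|Z|\le1$ and $\Phi$ is $1$-Lipschitz. Let
\[
u(p)=\inf_y\sup_\alpha\, p\cdot\E^{y,\alpha}[Z].
\]

\begin{definition}
$\Phi$ is \emph{stationary} if $u(p)\le0$ for every subgradient $p$ of $\Phi$, and $u(p)\ge0$ for every supergradient $p$ of $\Phi$.
\end{definition}

For convex homogeneous $\Phi$, the first half is Blackwell's approachability condition \cite{Blackwell}. The second half says that the adversary can keep the regret he has already created.

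\begin{example}[Limited adversary]\label{ex:limited}
Let $\cA$ be a compact convex semialgebraic set of laws for the gains $g\in\{0,1\}^N$. The forecaster follows an expert $F$ drawn from $y$, and the increment is $g-g^F\1$. Let $\Phi$ be nondecreasing, with $\Phi(x+c\1)=\Phi(x)+c$. The model of \cite{BEZ} corresponds to a particular polytope $\cA$.

Write $m(\alpha)=\E^\alpha[g]$ and $m^*(\alpha)=\max_j m^j(\alpha)$. The value inherits the translation property of $\Phi$. By the minimax theorem, it is therefore also the value of the game in which only the adversary acts and $Z=g-m^*(\alpha)\1$. We always use this second form. For $p\ge0$ we have $u(p)\le0$, with equality exactly when
\[
\cA(p)=\{\alpha:\ m^j(\alpha)=m^*(\alpha)\text{ whenever }p_j>0\}
\]
is nonempty. So $\Phi$ is stationary if some $\alpha$ gives all experts the same mean. In the model of \cite{BEZ}, $\Phi(x)=\max_jx^j$ is always stationary, because the adversary can set the gain of any one expert to $1$.
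\end{example}

\begin{example}[Internal and swap regret \cite{FV,BM}]\label{ex:swap}
There are $K$ experts, the adversary chooses $g\in[0,1]^K$, and the state is a $K\times K$ matrix. The increment is $Z^{jk}=1_{\{F=j\}}(g^k-g^j)$ if the forecaster's choice $F$ is sampled from $y$, and $Z^{jk}=y^j(g^k-g^j)$ if it is averaged. Internal regret is $\max_{j,k}x^{jk}$ and swap regret is $\sum_j\max_kx^{jk}$. Subgradients and supergradients $p$ have nonnegative entries. If $y$ is an invariant law of the Markov chain with jump rates $p^{jk}$, then $p\cdot\E[Z]=0$ for every $g$. Also $u\geq0$, since constant gains give $Z=0$. Both regrets are therefore stationary.
\end{example}

\begin{example}[Affine deviations \cite{Dann}]\label{ex:phi}
Actions $y$ and losses $\ell$ range over bounded semialgebraic sets, and the loss set is symmetric about $0$. The regret is $\max_T\sum_n\ell_n\cdot(y_n-Ty_n)$, where $T$ ranges over a compact convex set of affine maps, each with a fixed point in $\cY$. Here $Z=\ell\otimes(y,1)$. Symmetry gives $u\ge0$, and playing a fixed point shows that $\Phi$ is stationary.
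\end{example}

\section{PDE describing the long-time regime}\label{s:pde}

Put $\bar Z=(Z,-1)$ and
\[
\cT f(X)=\inf_y\sup_\alpha\E^{y,\alpha}[f(X+\bar Z)],
\]
so that \eqref{eq:dpp} reads $\cT V=V$. A second-order Taylor expansion in $X$ leads to
\begin{equation}\label{eq:full}
\bar H(\nabla w,\nabla^2w)=0\quad\text{for }t>0,\qquad w(\cdot,0)=\Phi,
\end{equation}
where the derivatives are taken in space and time, and
\[
\bar H(P,S)=\inf_y\sup_\alpha\E^{y,\alpha}\Big[P\cdot\bar Z+\tfrac12\bar Z^\top S\bar Z\Big].
\]
Subsolutions correspond to $\bar H\ge0$. When $\Phi$ is stationary, the value changes slowly in time. Dropping the second derivatives that involve $t$ then gives the parabolic equation
\begin{equation}\label{eq:par}
\pa_tw=H(\nabla_xw,\nabla_x^2w)\quad\text{for }t>0,\qquad w(\cdot,0)=\Phi,
\end{equation}
where
\[
H(p,S)=\inf_y\sup_\alpha\E^{y,\alpha}\Big[p\cdot Z+\tfrac12Z^\top SZ\Big].
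\]
Both Hamiltonians are Lipschitz, nondecreasing in $S$, and positively homogeneous of degree one in their pair of arguments. They are semialgebraic by the Tarski--Seidenberg theorem.

We use the following standard consequence of \cite[Theorem 3.2]{CIL}.

\begin{lemma}\label{lem:CIL}
Let $F(P,S)$ be Lipschitz and nondecreasing in $S$, and let $c>0$. On an open set, let $v$ be an upper semicontinuous viscosity solution of $F(\nabla v,\nabla^2v)\ge c$, and let $w$ be a lower semicontinuous viscosity solution of $F(\nabla w,\nabla^2w)\le0$. Then $v-w$ has no local maximum.
\end{lemma}

All subsolutions and supersolutions below are required to satisfy $|w-\Phi|\le C(1+t)$ for some $C$.

\begin{lemma}\label{lem:wp}
Equations \eqref{eq:full} and \eqref{eq:par} satisfy the comparison principle, and each has a unique continuous viscosity solution. This solution satisfies
\begin{equation}\label{eq:mod}
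|w(x,t)-w(x',t')|\le|x-x'|+\rho(|t-t'|)
\end{equation}
with $\rho(s)=s+C\sqrt s$, where $C$ depends only on $N$. For \eqref{eq:par} with stationary $\Phi$, one can take $\rho(s)=\sqrt s$.
\end{lemma}

The proof is deferred to the Appendix.

Suppose that $\Phi$ is positively homogeneous and $w$ solves \eqref{eq:par}. Then $w^\kappa(x,t)=\kappa^{-1}w(\kappa x,\kappa^2t)$ solves
\begin{equation}\label{eq:kappa}
\pa_tw^\kappa=H(\kappa\nabla_xw^\kappa,\nabla_x^2w^\kappa),\qquad w^\kappa(\cdot,0)=\Phi,
\end{equation}
and the horizon $M$ corresponds to $\kappa=\sqrt M$. The usual limiting equation is
\begin{equation}\label{eq:limit}
\pa_tU=H_\infty(\nabla_xU,\nabla_x^2U),\qquad H_\infty(p,S)=\lim_{\kappa\to\infty}H(\kappa p,S).
\end{equation}
The Hamiltonian of \eqref{eq:kappa} can change by order one when $p$ moves by $1/\kappa$. This is also the amount by which the gradient moves in one round. For this reason, consistency of the scheme is not enough to compare the game with \eqref{eq:kappa}.

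\section{Main results}\label{s:main}

\subsection{The value up to $o(\sqrt M)$}

\begin{theorem}\label{thm:main}
There is a sequence $e_M\to0$, depending on the game but not on the $1$-Lipschitz function $\Phi$, such that
\[
|V(x,n)-w(x,n)|\le e_M\sqrt M\qquad\text{for all }x\in\R^N\text{ and }0\le n\le M
\]
in each of the following cases:

(i) $w$ solves \eqref{eq:full};

(ii) $\Phi$ is stationary and $w$ solves \eqref{eq:par}.
\end{theorem}

In particular, up to $o(\sqrt M)$ the value depends on the law of $Z$ only through its first two moments. The proof rests on the next lemma, which is proved in the Appendix.

\begin{lemma}\label{lem:convex}
Let finitely many semialgebraic sets cover $\R^d$, and let $\gamma,\Lambda>0$. There is a bounded $C^2$ function $\theta\ge0$ with $\nabla^2\theta\ge-I$ such that $\Theta(Q)=|Q|^2+\theta(Q)$ has the following property. If $D_\Theta(Q',Q)\le\Lambda$, then $Q$ and $Q'$ lie within distance $\gamma$ of one and the same set of the cover.
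\end{lemma}

We use the lemma to build a potential for the forecaster. Fix $\eta\in(0,1)$ and an integer $k\geq 2$, and let $h$ be $\bar H$ truncated to $[-1,1]$. Choose a finite $\gamma$-net of the symmetric matrices with $\|S\|\le k$. Partition $\R^d$ according to the integers $\lfloor h(Q,S)/\gamma\rfloor$, with $S$ in the net. This partition is finite and semialgebraic. Since $h$ is Lipschitz, Lemma \ref{lem:convex} with $\gamma$ small gives $\Theta$ such that
\begin{equation}\label{eq:Theta}
D_\Theta(Q',Q)\le k^2/\eta^2\quad\Longrightarrow\quad\sup_{\|S\|\le k}|h(Q',S)-h(Q,S)|\le1/k.
\end{equation}

Let $\e=M^{-1/2}$. Set $(\lambda,a)=(0,3)$ in case (i), and $(\lambda,a)=(\e^{-2},\sqrt{\eta\e})$ in case (ii). Define
\[
\Psi(P)=\eta\e\,\Theta(P/\e)+\lambda\tau^2,\qquad\psi(\zeta)=\max_{|P|\le4}\,[P\cdot\zeta-\Psi(P)].
\]
We have $\Psi\ge0$ and $\nabla^2\Psi\ge(\eta/\e)I$. Hence $\psi$ is convex and $4$-Lipschitz, and $\psi(0)\le0$. The maximizer is $\nabla\psi(\zeta)$, and it is an $(\e/\eta)$-Lipschitz function of $\zeta$.

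Extend $w$ by $\Phi$ for $t<0$, which preserves \eqref{eq:mod}. Regularize it twice:
\[
w_1(X)=\inf_Y\,[w(Y)+\psi(X-Y)],\qquad w_2(X)=\inf_Y\,[w_1(Y)+\psi(X-Y)].
\]
Then look ahead $J=k^{3d+3}$ rounds:
\[
f_0=w_2,\qquad f_{j+1}=\min\{w_2,\ \cT f_j-\eta\e\}.
\]
The potential is $G(x,t)=f_J(x,t+n_0)$, where $n_0=200\eta/(a\e)$.

\begin{proposition}\label{prop:potential}
For every $\eta\in(0,1)$ there is $k$ such that, for all sufficiently large $M$ and uniformly in $\Phi$,
\[
|G-w|\le C\eta\sqrt M\qquad\text{and}\qquad\cT G\le G+\eta/\sqrt M\qquad\text{on }\{t\ge0\}.
\]
Here $C$ is an absolute constant.
\end{proposition}

\begin{proof}
Throughout, $\e$ is small in terms of $\eta$ and $k$.

\emph{Step 1: The potential is close to $w$.} For $\zeta=(x,t)$, use in the definition of $\psi$ a vector $P$ with $|p|=2$, $|\tau|=a$ and $P\cdot\zeta=2|x|+a|t|$. Since $\theta$ is bounded, $\Psi(P)\le15\eta/\e$. In both cases we also have $\rho(s)\le2as/3+\eta/\e$. Therefore
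\begin{equation}\label{eq:coercive}
\psi(\zeta)-|w(X\pm\zeta)-w(X)|\ge|x|+a|t|/3-16\eta/\e\qquad\text{for all }X.
\end{equation}
It follows that the infima defining $w_1$ and $w_2$ are attained, and that
\[
w-16\eta/\e\le w_1\le w,\qquad w-32\eta/\e\le w_2\le w.
\]
Moreover, the time coordinate of a minimizer differs from that of $X$ by at most $48\eta/(a\e)$ for $w_1$, and by at most $96\eta/(a\e)$ for $w_2$.

The functions $f_j$ are $4$-Lipschitz and nonincreasing in $j$, and $w_2-7j\le f_j\le w_2$. Since $\rho(n_0)\le135\eta/\e$, the first inequality of the proposition follows.

\emph{Step 2: A contact point.} At any point where $f_J<w_2$, we have
\[
f_J=\cT f_{J-1}-\eta\e\ge\cT f_J-\eta\e.
\]
So it suffices to find $k$ such that $f_J<w_2$ on $\{t\ge n_0\}$ for all small $\e$. Suppose there is no such $k$. Then for every $k$ there are an arbitrarily small $\e=\e_k$, a function $\Phi$, and a point $X_0$ with time coordinate at least $n_0$, such that $f_j(X_0)=w_2(X_0)$ for all $j\le J$. We take $\e_k\to0$.

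Let $X_1$ be a minimizer for $w_2(X_0)$, and let $Y_1$ be a minimizer for $w_1(X_1)$. Let $B$ be the closed ball of radius $k$ about $X_1$. By Step 1, every minimizer for $w_1(X)$ with $X\in B$ has positive time coordinate. By translation invariance, $w_1$ is a supersolution of the equation for $w$ in the interior of $B$.

Define
\[
v_j(X)=\sup_Y\,[f_j(Y)-\psi(Y-X)].
\]
The supremum is attained, by \eqref{eq:coercive} and $f_j\le w$. The $v_j$ are nonincreasing in $j$. As $\cT$ is monotone and commutes with translations and with the addition of constants,
\begin{equation}\label{eq:vsub}
v_{j+1}\le\cT v_j-\eta\e.
\end{equation}
Since $f_j(Y)\le w_2(Y)\le w_1(X)+\psi(Y-X)$, we also have
\begin{equation}\label{eq:squeeze}
w_2(X_0)-\psi(X_0-X)\le v_j(X)\le w_1(X)\le w(Y_1)+\psi(X-Y_1),
\end{equation}
with equality throughout at $X=X_1$. The two outer functions thus have the same gradient at $X_1$, namely
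\[
P_0=\nabla\psi(X_0-X_1)=\nabla\psi(X_1-Y_1).
\]
They differ by at most $\e k^2/\eta$ on $B$.

\emph{Step 3: The Hamiltonian is frozen on $B$.} Let $X\in B$. We associate with $X$ two vectors $\zeta_1,\zeta_2$, in either of two ways.

If $Y$ is a maximizer for $v_j(X)$, let $\zeta_1=Y-X$ and $\zeta_2=X-Y_1$. In this case
\[
f_j(Y)\le w_2(Y)\le w(Y_1)+2\psi\big(\tfrac{\zeta_1+\zeta_2}2\big).
\]
If $Y$ is a minimizer for $w_1(X)$, let $\zeta_1=X-Y$ and $\zeta_2=X_0-X$. In this case
\[
w_2(X_0)\le w(Y)+2\psi\big(\tfrac{\zeta_1+\zeta_2}2\big).
\]
The four terms of \eqref{eq:squeeze} differ by at most $\e k^2/\eta$, so in both cases
\begin{equation}\label{eq:mid}
\psi(\zeta_1)+\psi(\zeta_2)-2\psi\big(\tfrac{\zeta_1+\zeta_2}2\big)\le\e k^2/\eta.
\end{equation}

Put $P=\nabla\psi(\zeta_1)$. In the first case, a $C^1$ function with gradient $P$ touches $v_j$ from below at $X$. Hence $P$ is the gradient of $v_j$ at $X$ if that exists, and also the gradient of any smooth function touching $v_j$ from above at $X$. In the second case the same holds for $w_1$, with ``above'' and ``below'' exchanged.

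For $|P'|\le4$, let $\Delta(P',\zeta)=\psi(\zeta)+\Psi(P')-P'\cdot\zeta$. The optimality condition for the maximizer $\nabla\psi(\zeta)$ gives
\[
\Delta(P',\zeta)\ge D_\Psi(P',\nabla\psi(\zeta))\ge0.
\]
With $P''=\nabla\psi((\zeta_1+\zeta_2)/2)$, the left side of \eqref{eq:mid} equals $\Delta(P'',\zeta_1)+\Delta(P'',\zeta_2)$. Also, $\zeta_2$ is within distance $k$ of a point where $\nabla\psi=P_0$, so $\Delta(P_0,\zeta_2)\le\e k^2/\eta$. Thus each of
\[
D_\Psi(P'',P),\qquad D_\Psi(P'',\nabla\psi(\zeta_2)),\qquad D_\Psi(P_0,\nabla\psi(\zeta_2))
\]
is at most $\e k^2/\eta$. Now
\[
D_\Psi(P',P)=\eta\e\,D_\Theta(P'/\e,P/\e)+\lambda(\tau'-\tau)^2,\qquad D_\Theta(Q',Q)\ge\tfrac12|Q'-Q|^2.
\]
Applying these relations and \eqref{eq:Theta} to the three pairs, we obtain
\begin{equation}\label{eq:frozen}
|P-P_0|\le5\e k/\eta,\qquad\sup_{\|S\|\le k}|h(P/\e,S)-h(P_0/\e,S)|\le3/k.
\end{equation}
In case (ii) we also obtain
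\begin{equation}\label{eq:tau}
|\tau-\tau_0|\le3\e k\sqrt{\e/\eta}.
\end{equation}

\emph{Step 4: Choice of $j$.} On $B$, the functions $v_j-v_{j+1}$, $0\le j<J$, are nonnegative and their sum is at most $\e k^2/\eta$. By \eqref{eq:frozen}, each is $(10\e k/\eta)$-Lipschitz there. Take a $k^{-2}$-net of $B$ with $O(k^{3d})$ points. Since $J=k^{3d+3}$, for some $j$ the sum of $v_j-v_{j+1}$ over the net is $O(\e/k)$. From now on, implied constants may depend on $\eta$ and $d$. It follows that $v_j-v_{j+1}=O(\e/k)$ on all of $B$. By \eqref{eq:vsub}, $v=v_j$ satisfies
\begin{equation}\label{eq:strict}
\cT v-v\ge\e\,(\eta-O(1/k))\qquad\text{on }B.
\end{equation}

\emph{Step 5: The limit $k\to\infty$.} For $|\xi|\le1$, set
\[
\tilde v_k(\xi)=\frac{v(X_1+k\xi)-v(X_1)-kP_0\cdot\xi}{\e k^2},
\]
and define $\tilde w_k$ from $w_1$ in the same way. These functions vanish at $0$ and are $(5/\eta)$-Lipschitz, and $\tilde v_k\le\tilde w_k$. The functions $h(P_0/\e,\cdot)$ are uniformly bounded, uniformly Lipschitz and nondecreasing. Along a subsequence, the three families converge locally uniformly to limits $\tilde v$, $\tilde w$ and $F$.

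Let $\varphi$ be smooth, and let $\tilde v-\varphi$ have a strict local maximum at a point $\xi$ with $|\xi|<1$. Then $\tilde v_k-\varphi$ attains its maximum over a fixed small ball about $\xi$ at points $\xi_k\to\xi$. In the original variables, this gives a smooth function touching $v$ from above at $X=X_1+k\xi_k$, on a ball whose radius tends to infinity. Its Hessian at $X$ is $\e\nabla^2\varphi(\xi_k)$, and its third derivatives are $O(\e/k)$. By Step 3, its gradient $P$ at $X$ satisfies \eqref{eq:frozen}. Taylor's formula, \eqref{eq:strict} and the homogeneity of $\bar H$ give
\[
\bar H\big(P/\e,\nabla^2\varphi(\xi_k)\big)\ge\eta-O(1/k).
\]
By \eqref{eq:frozen}, $F(\nabla^2\varphi(\xi))\ge\eta$. Thus $F(\nabla^2\tilde v)\ge\eta$ in the viscosity sense.

In case (i), the same argument, with test functions touching the supersolution $w_1$ from below, gives $F(\nabla^2\tilde w)\le0$. But $\tilde v-\tilde w$ has a maximum at $0$, which contradicts Lemma \ref{lem:CIL}.

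In case (ii), \eqref{eq:tau} shows that $\tilde v$ and $\tilde w$ do not depend on $t$. Let $F_0(S)=F(\operatorname{diag}(S,0))$. Testing $\tilde v$ with $\varphi(x)+\sigma t^2$ and letting $\sigma\downarrow0$ gives $F_0(\nabla_x^2\tilde v)\ge\eta$. Next, test $\tilde w$ with $\varphi(x)-t^2$ and use
\[
H(p,S)-\tau=\bar H(P,\operatorname{diag}(S,0)).
\]
This gives $F_0(\nabla_x^2\tilde w)\le0$. Lemma \ref{lem:CIL}, applied in the variable $x$, again yields a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Proposition \ref{prop:potential} gives $\Phi\le G(\cdot,0)+C\eta\sqrt M$. By induction on $n\le M$,
\[
V(x,n)\le G(x,n)+C\eta\sqrt M+n\eta/\sqrt M\le w(x,n)+(2C+1)\eta\sqrt M.
\]
The proof of the proposition never uses the order of the infimum and the supremum in $\cT$. It therefore applies to $-w$ and the operator $f\mapsto-\cT(-f)$, and this gives the opposite bound. Since $\eta$ is arbitrary, the theorem follows.
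\end{proof}

\noindent\textbf{Strategies for the two players.} At state $x$ with $n$ rounds left, let the forecaster choose $y$ attaining the infimum in $\cT G(x,n)$ to within $\eta/\sqrt M$. The same induction shows that this strategy is optimal up to $O(\eta\sqrt M)$. The potential built from $-w$ gives the adversary a strategy with the corresponding guarantee. The depth $J$ depends only on the game and on $\eta$.

\begin{remark}
Case (i) applies also when the value grows linearly. For instance, consider a finite repeated game with incomplete information on one side and payoff matrices $A^1,\ldots,A^N$. De Meyer's dual game \cite{DM} has the form \eqref{eq:dpp}, with $\Phi(x)=\max_kx^k$ and $Z^k=\sum_jA^k_{ij}y^j$. The total value of the original $n$-stage game at the prior $p$ is $\inf_x[V(x,n)-p\cdot x]$. Equation \eqref{eq:full} therefore gives this value up to $o(\sqrt n)$, for any number of states and any matrices.
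\end{remark}

\subsection{Growth of regret}

Call the game \emph{symmetric} if for every $(y,\alpha)$ there is $\alpha'$ such that $Z$ under $(y,\alpha')$ has the law of $-Z$ under $(y,\alpha)$. Example \ref{ex:swap} is symmetric through $g\mapsto\1-g$, and Example \ref{ex:phi} through $\ell\mapsto-\ell$.

\begin{theorem}\label{thm:limit}
Let $\Phi$ be stationary and positively homogeneous. In each of the following cases,
\[
\frac1{\sqrt M}V\big(\sqrt Mx,\lfloor Mt\rfloor\big)\longrightarrow U(x,t)
\]
locally uniformly on $\R^N\times[0,1]$.

(i) The game is symmetric. Then $U$ is the smallest viscosity supersolution of \eqref{eq:limit} with $U(\cdot,0)\ge\Phi$. If $\cY$ is compact and the two moments of $Z$ are continuous in $y$, then
\[
H_\infty(p,S)=\min\Big\{\sup_\alpha\tfrac12\E^{y,\alpha}[Z^\top SZ]\ :\ p\cdot\E^{y,\alpha}[Z]=0\text{ for all }\alpha\Big\},
\]
where the minimum is over $y$ and $\min\emptyset=+\infty$.

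(ii) The game is that of Example \ref{ex:limited}. Then $U$ is the largest viscosity subsolution of \eqref{eq:limit} that is nondecreasing in $x$ and has $U(\cdot,0)\le\Phi$. For $p\ge0$,
\[
H_\infty(p,S)=\max_{\alpha\in\cA(p)}\tfrac12\E^\alpha[Z^\top SZ],\qquad\max\emptyset=-\infty.
\]
\end{theorem}

\begin{proof}
By Theorem \ref{thm:main}(ii), it suffices to find the limit of the solutions $w^\kappa$ of \eqref{eq:kappa}. They all satisfy \eqref{eq:mod} with $\rho(s)=\sqrt s$, so they are locally bounded and equicontinuous.

In case (i), symmetry gives
\[
H(\kappa p,S)=\inf_y\sup_\alpha\Big(\kappa\,\big|p\cdot\E^{y,\alpha}[Z]\big|+\tfrac12\E^{y,\alpha}[Z^\top SZ]\Big),
\]
which is nondecreasing in $\kappa$. Hence $w^{\kappa'}$ is a supersolution of \eqref{eq:kappa} whenever $\kappa'\ge\kappa$. By comparison, $w^\kappa$ increases to a limit $U$. By stability, $U$ is a supersolution of \eqref{eq:kappa} for every $\kappa$, and hence of \eqref{eq:limit}.

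Conversely, $H_\infty$ is lower semicontinuous and dominates every $H(\kappa\,\cdot,\cdot)$. So any supersolution of \eqref{eq:limit} is a supersolution of \eqref{eq:kappa}. If it starts above $\Phi$, it lies above every $w^\kappa$, and hence above $U$. The formula for $H_\infty$ holds because minimization over a compact set commutes with increasing limits of lower semicontinuous functions.

In case (ii), comparison shows that $w^\kappa$ is nondecreasing in $x$, so only gradients $p\ge0$ occur. For such $p$ we have $p\cdot\E^\alpha[Z]\le0$, with equality exactly on $\cA(p)$. As $\cA$ is compact, $H(\kappa p,S)$ decreases to the stated limit. The argument for (i) now applies with all inequalities reversed.
\end{proof}

Part (i) shows that the minimax internal and swap regrets equal $U(0,1)\sqrt M+o(\sqrt M)$. The minimum in $H_\infty$ then runs over the invariant laws of the chain with rates $p$. Part (i) also proves that the rate defined in \cite{Dann} exists in Example \ref{ex:phi}. When $S\1=0$, the Hamiltonian in part (ii) is the one derived in \cite{BEZ}, and convergence no longer needs their strict monotonicity assumption on $\Phi$.

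\medskip
\noindent\textbf{Counterexample.} Without monotonicity in $\kappa$, equation \eqref{eq:limit} can be wrong. Let $\Phi(x)=x^0+|x^1|+(x^2)^+$ on $\R^3$. The forecaster chooses $(y,j)\in[-1,1]\times\{0,1\}$, the adversary chooses $(\sigma,i)\in\{-1,1\}\times\{0,1\}$, and
\[
Z=(-\sigma ijy,\ \sigma ij,\ 1-j-i/2).
\]
Suppose $|p_1|\le p_0$, $p_0>0$ and $p_2\ge0$. The choices $(y,j)=(p_1/p_0,1)$ and $i=0$ show that $u(p)=0$, so $\Phi$ is stationary. They also show that $H_\infty=0$ on the open set $\{|p_1|<p_0,\ p_2>0\}$. The functions
\[
x^0+\sqrt{(x^1)^2+\delta^2}+\delta\log\big(1+e^{x^2/\delta}\big)
\]
have their gradients in this set. They are therefore classical solutions of \eqref{eq:limit}, and they converge uniformly to $\Phi$ as $\delta\to0$. The limiting equation thus predicts $V(0,M)=o(\sqrt M)$.

Now let the adversary always play $i=1$, with independent fair signs $\sigma$. Let $\nu$ be the number of rounds with $j=1$. The final state satisfies $\E[x^0]=0$ and $x^2=M/2-\nu$, while $x^1$ is a simple random walk after $\nu$ steps. The quantity $\E|x^1|$ is the expected number of steps that the walk takes from $0$. Each such step starts an excursion whose length, truncated at $M$, has mean at most $C\sqrt M$, with $C\ge1$. Hence $\E|x^1|\ge q\,\E[\nu]$, where $q=1/(C\sqrt M)$. Since $(x^2)^+\ge qx^2$, every forecaster has expected regret at least
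\[
q\,\E[\nu]+q\,(M/2-\E[\nu])=\sqrt M/(2C).
\]
The regret is produced at gradients with $p_2$ of order $M^{-1/2}$. Equation \eqref{eq:kappa} resolves this layer, and \eqref{eq:limit} does not.

\section{Explicit solution in a special case}\label{s:special}

For averaged swap regret with two experts, the limit in Theorem \ref{thm:limit} can be computed by applying Cover's argument \cite{Cover} to each sublevel set. Level sets are used in a similar way in \cite{CD}. Let $y$ be the weight of the first expert and let $b=g^2-g^1\in[-1,1]$. The two off-diagonal coordinates have increments $Z=(yb,-(1-y)b)$, and $\Phi(x)=(x^1)^++(x^2)^+$.

\begin{proposition}
With $W$ a standard Brownian motion,
\[
U(x,t)=\min\big\{c\ge0:\ x^1+x^2+\E\big[(|x^1-x^2+W_t|-c)^+\big]\le c\big\}.
\]
In particular, the minimax swap regret is $(c_*+o(1))\sqrt M$, where $c_*\approx0.436$ solves $c=\E[(|W_1|-c)^+]$.
\end{proposition}

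\begin{proof}
Fix $c\ge0$ and write $s=x^1-x^2$. Then $\Phi(x)\le c$ if and only if $x^1\le r_0(s)$, where
\[
r_0(s)=\tfrac12\big(c+s-(|s|-c)^+\big).
\]
Let $r_{n+1}(s)=\frac12(r_n(s+1)+r_n(s-1))$. Each $r_n$ is concave, with slopes in $[0,1]$.

We claim that $V(x,n)\le c$ if and only if $x^1\le r_n(s)$. If this holds for $n$, then $V(x,n+1)\le c$ means that some $y\in[0,1]$ satisfies $x^1+yb\le r_n(s+b)$ for all $b\in[-1,1]$. Averaging over $b=\pm1$ gives $x^1\le r_{n+1}(s)$. Conversely, if $x^1\le r_{n+1}(s)$, then $y=\frac12(r_n(s+1)-r_n(s-1))$ works for $b=\pm1$, and by concavity for all $b$. This proves the claim, and the formula follows from the central limit theorem.
\end{proof}

\section{Conclusion}

For games with semialgebraic first and second moments, we have established the following.
\begin{enumerate}
\item[(i)] \emph{Any Lipschitz $\Phi$:} equation \eqref{eq:full} gives the value up to $o(\sqrt M)$, together with asymptotically optimal strategies (Theorem \ref{thm:main} and Proposition \ref{prop:potential}).
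\item[(ii)] \emph{Stationary $\Phi$:} the same holds for the parabolic equation \eqref{eq:par}.
\item[(iii)] \emph{Stationary homogeneous $\Phi$, with a symmetric game or a limited adversary:} the rescaled value converges to an extremal solution of \eqref{eq:limit} (Theorem \ref{thm:limit}).
\end{enumerate}
Our proof uses compactness, so it gives no rate for $e_M$ and no practical bound on the look-ahead depth. Outside the cases in (iii), we have not decided when the rescaled value converges. Theorem \ref{thm:main} reduces that question to the long-time behavior of one well-posed equation.

\appendix
\section*{Appendix A.}

\begin{proof}[Proof of Lemma \ref{lem:wp}]
Write either equation as $F(\nabla w,\nabla^2w)=0$, where $F$ is $\bar H$ or $H-\tau$. Increasing $\tau$ by $c$ decreases $F$ by $c$.

Let $v$ be a subsolution and $w$ a supersolution, with $v\le w$ at $t=0$. For $0<\beta\ll c$, the function
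\[
\hat v=v-ct-\beta t^2-\beta\sqrt{1+|x|^2}
\]
satisfies $F\ge c/2$, and $\hat v-w\to-\infty$ at infinity. A positive maximum of $\hat v-w$ would be attained at some $t>0$, against Lemma \ref{lem:CIL}. Letting $\beta\to0$ and then $c\to0$ proves comparison.

Let $\Phi_r$ be a mollification of $\Phi$ at radius $r$, so that $|\Phi_r-\Phi|\le r$, $|\nabla\Phi_r|\le1$ and $\|\nabla^2\Phi_r\|\le C/r$. The functions $\Phi_r\pm(r+t+Ct/r)$ are a supersolution and a subsolution. With these barriers, Perron's method \cite[Section 4]{CIL} gives a continuous solution. Taking $r=\sqrt t$ shows that $|w-\Phi|\le t+C\sqrt t$, with a larger $C$. Comparing $w$ with its translates gives \eqref{eq:mod}.

Now let $\Phi$ be stationary, and put $\Phi^r(x)=\min_z[\Phi(z)+|x-z|^2/(2r)]$. Then $\Phi-r/2\le\Phi^r\le\Phi$. If $z$ is a minimizer for $x$, then $p=(x-z)/r$ is a subgradient of $\Phi$, so $u(p)\le0$. A smooth function touching $\Phi^r$ from below at $x$ has gradient $p$ and Hessian at most $I/r$. Also $H(p,I/r)\le u(p)+1/(2r)$. Hence $\Phi^r+r/2+t/(2r)$ is a supersolution of \eqref{eq:par}, and the choice $r=\sqrt t$ gives $w\le\Phi+\sqrt t$. The bound $w\ge\Phi-\sqrt t$ follows in the same way from the sup-convolution. Comparison with translates then gives $\rho(s)=\sqrt s$.
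\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:convex}]
We prove the following statement by induction on $l=-1,0,\ldots,d$, with constants $C_l$ depending only on $d$.

\smallskip
\emph{Claim.} Let $\Sigma\subset\R^d$ be semialgebraic of dimension at most $l$, and let $\gamma,\sigma,R,\Lambda>0$. There is a bounded $C^2$ function $\theta\ge0$ with $\nabla^2\theta\ge-\sigma I$ such that, whenever
\[
\operatorname{dist}(Q,\Sigma)<\gamma,\qquad|Q'-Q|\le R,\qquad D_\theta(Q',Q)\le\Lambda,
\]
the points $Q$ and $Q'$ lie within $C_l\gamma$ of a common set of the cover.
\smallskip

The lemma follows by taking $l=d$, $\Sigma=\R^d$, $\sigma=1$, $R=\sqrt{2\Lambda}$, and $\gamma/C_d$ in place of $\gamma$. Indeed, $D_\Theta\ge D_\theta$ and $D_\Theta(Q',Q)\ge|Q'-Q|^2/2$.

For $l=-1$ the set $\Sigma$ is empty, and $\theta=0$ works. Let $l\ge0$. We may assume $\sigma R^2\le2$.

\emph{Step 1: Decomposition into graphs.} The set $\Sigma$ is the union of a semialgebraic set $\Sigma_0$ of dimension less than $l$ and finitely many graphs $\Gamma$ with the following properties. Each $\Gamma$ lies in one set of the cover. After a permutation of the coordinates $Q=(q,q')\in\R^l\times\R^{d-l}$, it is the graph of a semialgebraic $C^2$ map $g$ on an open set $O\subset\R^l$, with all first partial derivatives bounded by $1$.

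To obtain this, decompose $\Sigma$ into $C^2$ cells compatible with the cover. Split the $l$-dimensional cells according to the coordinate $l$-plane on which the tangent space projects with the largest Jacobian. Then apply cell decomposition again in the corresponding coordinates. The bound on the derivatives is Cramer's rule.

Fix one graph, and let $r\ge R+\gamma$ be large. Put
\[
O_r=\{q\in O:\|\nabla^2g(q)\|<1/r\},\qquad E=\pa O\cup\pa O_r.
\]
The set $E$ is closed and semialgebraic, of dimension less than $l$.

On any segment in $O$, each first partial derivative of $g$ has a uniformly bounded number of intervals of monotonicity, and hence uniformly bounded variation. By Fubini's theorem, the average of $\|\nabla^2g\|$ over a ball of radius $s$ contained in $O$ is at most $c_0/s$, where $c_0$ depends only on $g$. Fix $c_1>\max\{4,c_0\}$.

Call $q_0\in O$ \emph{deep} if $\operatorname{dist}(q_0,E)\ge c_1r$. The open ball of radius $c_1r$ about a deep point lies in $O$. It meets $O_r$, by the bound on the average. It does not meet $\pa O_r$, so it is contained in $O_r$.

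\emph{Step 2: Deep points.} Set $A=(\Lambda+2)/\gamma^2$ and $R_1=(d+1)(R+\gamma)$, and let $\sigma'>0$. There is a smooth function $b\ge0$ on $\R^{d-l}$, bounded together with its first two derivatives, such that
\[
b(z)=A|z|^2\quad\text{for }|z|\le R_1,\qquad\nabla^2b\ge-\sigma'I.
\]
Indeed, take a smooth convex Lipschitz function $b_0$ with bounded Hessian that equals $A|z|^2$ on this ball. Compose it with a smooth, bounded, nondecreasing, concave function that is the identity on $[0,AR_1^2]$ and has second derivative at least $-\sigma'/\operatorname{Lip}(b_0)^2$.

By mollification, choose a smooth $\chi:\R^l\to[0,1]$ that equals $1$ where $\operatorname{dist}(q,\R^l\setminus O_r)\ge2r$, vanishes where this distance is at most $r$, and has first and second derivatives $O(1/r)$. Define
\[
\nu(Q)=q'-g(q),\qquad\theta_\Gamma(Q)=\chi(q)\,b(\nu(Q)),
\]
with $\theta_\Gamma=0$ for $q\notin O$. If $l=d$, then $\nu$ and $\theta_\Gamma$ are simply zero. The function $\theta_\Gamma$ is bounded, nonnegative and $C^2$, and
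\[
\nabla^2\theta_\Gamma=\chi\,(\nabla\nu)^\top\nabla^2b(\nu)\,\nabla\nu+O(1/r).
\]
The implied constant depends on $b$ but not on $r$. Choose first $\sigma'$ small and then $r$ large. This gives $\nabla^2\theta_\Gamma\ge-\sigma_\Gamma I$, with $\sum_\Gamma\sigma_\Gamma\le\sigma/2$.

Suppose that $Q$ is within $\gamma$ of $(q_0,g(q_0))$ for a deep point $q_0$, and that $|Q'-Q|\le R$. Then $|\nu(Q)|\le(d+1)\gamma$. On the segment from $Q$ to $Q'$ we have $\chi=1$, $|\nu|\le R_1$ and $\|\nabla^2g\|<1/r$. Therefore
\begin{align*}
D_{\theta_\Gamma}(Q',Q)&=A|\nu(Q')-\nu(Q)|^2+2A\,\nu(Q)\cdot\big(\nu(Q')-\nu(Q)-\nabla\nu(Q)(Q'-Q)\big)\\
&\ge A|\nu(Q')-\nu(Q)|^2-1,
\end{align*}
provided $r$ is large. So $D_{\theta_\Gamma}(Q',Q)\le\Lambda+1$ implies $|\nu(Q')-\nu(Q)|\le\gamma$. In that case both $Q$ and $Q'$ are within $(d+2)\gamma$ of $\Gamma$.

\emph{Step 3: The remaining points.} Let
\[
\Gamma'=\overline\Gamma\cap(E\times\R^{d-l}).
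\]
This set is contained in the union of $\overline\Gamma\setminus\Gamma$ and the graph of $g$ over $E\cap O$. It therefore has dimension less than $l$.

If $q_0\in O$ is not deep, join it to a nearest point of $E$ by a segment. The segment lies in $O$, except possibly for its endpoint, and $g$ is $d$-Lipschitz along it. Hence $(q_0,g(q_0))$ is within $(d+1)c_1r$ of $\Gamma'$. Let $\Gamma''$ be the sum of $\Gamma'$ and a finite $\gamma$-net of the ball of that radius. Then $\Gamma''$ is semialgebraic of dimension less than $l$, and $(q_0,g(q_0))$ is within $\gamma$ of it.

Apply the induction hypothesis to $\Sigma'=\Sigma_0\cup\bigcup_\Gamma\Gamma''$, with parameters $2\gamma$, $\sigma/2$, $R$ and $\Lambda+1$. Call the resulting function $\theta'$, and set
\[
\theta=\theta'+\sum_\Gamma\theta_\Gamma.
\]
Then $\nabla^2\theta\ge-\sigma I$. Let $Q,Q'$ be as in the claim. Each summand of $\theta$ has divergence at most $D_\theta(Q',Q)+\sigma R^2/2\le\Lambda+1$ at this pair. If $Q$ is within $\gamma$ of a graph point over a deep point, Step 2 applies. Otherwise $\operatorname{dist}(Q,\Sigma')<2\gamma$, and the induction hypothesis applies. The claim follows with $C_l=\max\{d+2,2C_{l-1}\}$.
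\end{proof}

\end{document}
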